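# The Exact Rate–Accuracy Trade-Off of Low-Rate Federated Learning for Gaussian Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rate-aware local training can reduce the uplink cost of federated learning (FL), but how far can any joint design of training, compression and bit allocation go? We answer this for generalized linear models with Gaussian features, a Gaussian prior and a smooth label law, as the dimension $D$ grows. Each client holds a fixed number $n$ of samples and may use its binary symmetric channel at most $b$ times, where $1\ll b\ll D$. The clients share order $D^2$ channel uses, and the downlink is free. We show that the error of every interactive protocol is bounded below by the value of a dimension-free allocation problem over $n\times n$ matrices. If the first gradient is informative, the bound is attained for all but countably many scalings of the budgets. With one sample per client and equal shares, it reduces to the state evolution of approximate message passing, with one sample for every $D/2$ nats of capacity. For large budgets, it is optimal to first order to serve the clients with the largest product of capacity and squared gradient norm.**

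## I. Introduction

In federated learning (FL), clients train a common model through a parameter server (PS) while their data stay local [1]. The uplink usually limits this process, so updates are quantized and entropy coded before transmission [2], [3].

Hamidi and Liang [4] argue that training and compression should be designed together. They add the entropy of the quantized update to the local loss, model each uplink as a binary symmetric channel (BSC), and allocate bits by minimizing a convergence bound. This improves the measured rate–accuracy trade-off, and it raises a more basic question: what is the best trade-off when the local objective, the codes, the aggregation rule and the allocation are all free?

The difficulty is that the value of a bit changes during training. A client cannot tell which parts of its data matter until the global model is accurate, but bits must be spent to make it accurate. In addition, a few late bits can increase the value of many early ones.

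We determine the trade-off for Gaussian generalized linear models, when each client holds a fixed number of samples and sends $o(D)$ bits in total. Our contributions are the following.

- We prove a lower bound that holds with probability tending to one for every interactive protocol, with unlimited computation and data-dependent scheduling. It is expressed through an allocation problem that does not involve $D$.
- We give a protocol that matches the bound with an arbitrarily small fractional increase of the budgets, provided that the first gradient is informative. Clients describe a few combinations of their features, and later reweight these descriptions by sending scalars.
- We solve the allocation problem for one sample per client with equal shares, and to first order for large budgets. With equal shares, we also bound what any change to local training can gain over describing gradients.

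**Notation.** Information is measured in nats. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_k$ for the $L^k$ norm, and $\preceq$ for the semidefinite order. The integral of $h$ against a law $\nu$ is $\nu[h]$, and $\gamma$ is the standard Gaussian density on $\mathbb R^D$. Constants $c,c_k$ do not depend on $D$. The symbols $o_P$ and $O_P$ are uniform over clients and protocols, and w.h.p. means with probability tending to one.

## II. Related Works

Lower bounds for interactive distributed estimation are known up to constant or logarithmic factors [5]–[7]. Bounds of order $D^2$ for linear prediction appear in [8], and [9] uses communication complexity to study statistical–computational trade-offs. Bounds of this kind do not give the error at a specified multiple of $D^2$ bits.

The closest converse is that of Barnes, Han and Özgür [10] and Barnes and Özgür [11]. They split the Fisher information of a transcript over the clients and bound each term by the communication spent. The constant in [11] is sharp for Gaussian mean estimation. We use the same splitting. Their bounds depend on the raw score, which in linear regression diverges as the label noise vanishes. Ours depends on the score smoothed by the current uncertainty of the PS, and on when each bit was spent.

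Hadar and Shayevitz [12] estimate correlations by sending the index of a maximal Gaussian variable, and Hadar et al. [13] prove a sharp interactive converse for a scalar correlation. Our quantizer uses the same device. Reusing earlier update directions through scalar coefficients was proposed in [14], and scheduling by channel quality and update norm was studied in [15].

Approximate message passing (AMP) for generalized linear models and its state evolution are developed in [16], [17]. Its optimality among first-order methods is proved in [18], and [19] optimizes coding rates within a distributed AMP algorithm. Our converse does not restrict the algorithm.

Three further ideas in the proofs are borrowed. They are the reduction of a covariance by revealing little information [20], the Gaussian behavior of random projections [21], and conditioning on adaptive Gaussian measurements [22].

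## III. System Model

### A. FL System

The unknown model is $\theta\sim N(0,I_D)$. Client $m\in\{1,\dots,M\}$ holds $X_m=(A_m,y_m)$, where $A_m\in\mathbb R^{n\times D}$ has independent standard Gaussian entries and is independent of $\theta$. Given $u_m=A_m\theta/\sqrt D$, the $n$ labels are independent with densities $\ell(\cdot\mid u_m[i])$. Given $\theta$, the $X_m$ are independent with a common law $\mathsf P_\theta$.

For vectors, $\ell(y\mid u)$ denotes the product density. The score is $\psi(y,u)=\nabla_u\ln\ell(y\mid u)$.

All parties see an initial model $\theta_0=\sqrt s\,\theta+N(0,I_D)$, with independent noise and fixed $s\ge0$. The case $s=0$ is training from scratch. We put $\lambda_0=1+s$.

The error of an estimate $\hat\theta$ is $|\hat\theta-\theta|^2/D$. In linear regression, this is the excess test loss.

**Assumption 1:** Labels range over $\mathbb R$ or a finite subset of it. The density $\ell$ is positive, and it is jointly continuous together with its first two derivatives in $u$. The first two derivatives of $\ln\ell$ in $u$ are bounded by a polynomial in $|y|+|u|$. Each moment of $|y|$ given $u$ is bounded by a polynomial in $|u|$.

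This covers logistic and probit regression, and also linear regression and phase retrieval with Gaussian noise.

### B. Transmission Scheme and Channel Model

Client $m$ has a memoryless BSC with flip probability $p_m\le\bar p<1/2$ and capacity $C_m$. The channels are independent, and there are $T$ slots. In each slot, the PS may schedule one client to send one bit, and it broadcasts the received bit without error. No client is scheduled more than $b$ times.

The schedule and the final estimate are arbitrary functions of $\theta_0$, the received bits and shared randomness. A transmitted bit may also depend on the sender's data and private randomness. Thus any local objective, variable-length code and channel code is allowed, as long as it fits the budgets.

**Assumption 2:** The number $n$ is fixed. As $D\to\infty$,
$$b\to\infty,\qquad b=o(D),\qquad \frac{2Mb}{D^2}\to\rho,\qquad \frac{2T}{D^2}\to\alpha,$$
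where $0<\alpha\le\rho<\infty$. The empirical law of $C_1,\dots,C_M$ converges to the law of a random variable $C$.

In particular, $D\ll M\ll D^2$. The case $\alpha=\rho$ corresponds to equal shares of the slots.

## IV. The Rate–Accuracy Trade-Off

### A. Allocation Policies

Let $(B_q)_{0\le q\le1}$ be a standard Brownian motion in $\mathbb R^n$. Put $u=B_1$, draw $y\sim\ell(\cdot\mid u)$, and let $C$ be independent of both. For a precision $\lambda\ge1$, define
$$\mathcal G_\lambda=\sigma\big(C,\,y,\,B_q:q\le1-1/\lambda\big),\qquad \psi_\lambda=\mathbb E[\psi(y,u)\mid\mathcal G_\lambda],\qquad F(\lambda)=\tfrac1n\mathbb E|\psi_\lambda|^2 .$$
Here $B_{1-1/\lambda}$ represents a client's predictions under a global model with error $1/\lambda$. The vector $\psi_\lambda$ is the gradient of the smoothed log-likelihood at these predictions. The function $F$ is nondecreasing and bounded.

Given levels $\lambda_0<\lambda_1<\dots<\lambda_J$, a *policy* for $(\alpha,\rho)$ is a sequence of random $n\times n$ matrices $0\preceq S_1\preceq\dots\preceq S_J$. Each $S_j$ must be $\mathcal G_{\lambda_j}$-measurable, and
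$$\operatorname{tr}S_J\le\rho C,\qquad \mathbb E[\operatorname{tr}S_J/C]\le\alpha,\tag{1}$$
$$\mathbb E\big[\psi_{\lambda_j}^{\mathsf T}S_j\psi_{\lambda_j}\big]\ge\lambda_j-\lambda_0,\qquad j=1,\dots,J.\tag{2}$$
Call $\Lambda\ge\lambda_0$ *feasible* if every finite set of levels in $(\lambda_0,\Lambda]$ admits a policy. Let $\Lambda^\star(\alpha,\rho)<\infty$ be the supremum of the feasible values.

The matrix $S_j$ records the information spent so far on each combination of the client's samples. Condition (1) expresses the two budgets. Condition (2) says that each precision must be supported by what has been spent on reaching it.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

*(a) Every sequence of protocols has error at least $1/\Lambda^\star(\alpha,\rho)-\varepsilon$ w.h.p.*

*(b) If $F(\lambda_0)>0$, $0<\alpha'<\alpha$ and $0<\rho'<\rho$, then some sequence of protocols has error at most $1/\Lambda^\star(\alpha',\rho')+\varepsilon$ w.h.p.*

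**Remark 1.** *The map $t\mapsto\Lambda^\star(t\alpha,t\rho)$ is monotone, so the two bounds meet for all but countably many $t$. The condition $F(\lambda_0)>0$ says that the first gradient is informative. It holds for linear, logistic and probit regression even when $s=0$.*

### B. Converse Analysis

By conditioning on its randomness, we may assume that the protocol is deterministic. Let $\Pi_t$ consist of $\theta_0$ and the bits received in the first $t$ slots.

Let $f_m^t(X)\le1$ be the product, over the slots of client $m$ up to time $t$, of the probability of the recorded output when its data are $X$. Define
$$L_m^t(\theta)=\mathsf P_\theta[f_m^t],\qquad \nu^t_{m,\theta}=f_m^t\,\mathsf P_\theta/L_m^t(\theta).$$
Given $\theta$ and $\theta_0$, the received bits have probability $\prod_mL_m^t(\theta)$. Given $(\theta,\Pi_t)$, the $X_m$ are independent with laws $\nu^t_{m,\theta}$.

Write the posterior density of $\theta$ given $\Pi_t$ as $\gamma e^{i_t}$, and put
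$$g_m^t=\nabla\ln L_m^t(\theta)=D^{-1/2}\nu^t_{m,\theta}[A^{\mathsf T}\psi],\qquad H_t=\frac1D\sum_m|g_m^t|^2 .$$
Assumption 1 permits two differentiations under the integral. Functions of $\theta$ are evaluated at the true model unless stated otherwise.

Call a $\sigma$-field $\mathcal F$ *admissible* at a random time $\tau\le T$ if it contains $(\tau,\Pi_\tau)$ and, given $(\theta,\mathcal F)$, the $X_m$ are independent with laws $\nu^\tau_{m,\theta}$. This holds when stopping is decided from $\theta$, the past transcript and independent coins. It remains true when functions of $(\theta,\mathcal F)$ are added to $\mathcal F$. We omit time superscripts when the time is clear.

We repeatedly use one consequence of Gaussian concentration. Suppose that under $\nu$, the matrix $A$ has density at most $e^z$ relative to the Gaussian law. Then every nonnegative 1-Lipschitz function $h$ satisfies
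$$\|h\|_{L^k(\nu)}\le\mathbb Eh(A')+c_k\sqrt{1+z}.\tag{3}$$
Here and below, $A'$ is an independent standard Gaussian matrix.

The following five lemmas are proved in the appendices.

**Lemma 1.** *Let $\mathcal F$ be admissible. Let $T_m$ count the slots used so far by client $m$, and put $Z_m=L_m(\theta)/L_m(0)$.*

*(i) $\mathbb P\{-\ln L_m(\theta)>b\ln2+x\}\le e^{-x}$. Moreover, for $k\ge1$,*
$$\big\|\nu_{m,\theta}[A^{\mathsf T}h]\big\|_k\le c_k\sqrt b\,\|h\|_{2k}$$
*for every $\mathbb R^n$-valued function $h$ of $X_m$, which may depend on $(\theta,\mathcal F)$.*

*(ii) $\mathbb E[1/Z_m]=1$ and $\ln Z_m=O_P(1)$.*

*(iii) $\ln\big(f_m(X_m)/L_m(\theta)\big)\le C_mT_m+o_P(b)$.*

**Lemma 2.** *Let $\tau\le T$ satisfy $i_\tau\le\frac D2\ln\lambda+o_P(D)$. If $w$ is a function of $\tau$, $\Pi_\tau$ and a string of $o_P(D)$ bits, then $|\theta-w|^2/D\ge1/\lambda-o_P(1)$.*

For $\lambda>\lambda_0$, let $\tau(\lambda)$ be the first $t\in\{0,\dots,T\}$ at which an independent uniform variable $U_t$ falls below
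$$h_t=\Big[1+\exp\Big(D^{-3/4}\big(\tfrac D2\ln\lambda-i_t\big)\Big)\Big]^{-1}.$$
Set $\tau(\lambda)=\infty$ if there is no such $t$. The same $U_t$ serve all $\lambda$, so $\tau(\lambda)$ is nondecreasing. The next lemma says that a precision cannot be reached without the corresponding Fisher information.

**Lemma 3.** *For $\tau=\tau(\lambda)$, we have $i_{\tau\wedge T}\le\frac D2\ln\lambda+o_P(D)$. For every $\varepsilon>0$,*
$$\mathbb P\{\tau\le T,\ H_\tau<\lambda-\lambda_0-\varepsilon\}\to0 .$$

**Lemma 4.** *Condition on a $\sigma$-field that contains $\theta$ and makes the $X_m$ independent. Let the functions $h_m(X,\omega_1,\dots,\omega_J)$ be determined by it, uniformly bounded, and uniformly Lipschitz in the $\omega_j$. Then*
$$\frac1M\sum_mh_m\big(X_m,A_mw_1/\sqrt D,\dots,A_mw_J/\sqrt D\big)$$
*differs from its conditional mean by $o_P(1)$, uniformly over $|w_j|\le2\sqrt D$. If we condition only on $\theta$ and $h_m$ is $\mathbb R^n$-valued, the same holds in Euclidean norm with $A_m^{\mathsf T}h_m$ in place of $h_m$.*

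Fix $K=K_D\to\infty$ with $Kb=o(D)$. The last lemma says that a client's messages cannot anticipate its features along directions that are still uncertain.

**Lemma 5.** *Fix $J$. There is $\delta_D\to0$ with the following property. Let $V$ be a random $D\times k$ matrix, $k\le J$, with $\mathbb EVV^{\mathsf T}\preceq kKI$ and $\mathbb E|V|^2\le2kD$. Let $\nu$ be a fixed law of $X$ under which $A$ has density at most $e^{2b}$ relative to the Gaussian law. If $h(X,\cdot)$ is bounded by $\Gamma(X)$ and is $\Gamma(X)$-Lipschitz, then*
$$\mathbb E_V\Big|\nu\Big[h\big(X,AV/\sqrt D\big)-\mathbb E_{A'}h\big(X,A'V/\sqrt D\big)\Big]\Big|\le\delta_D\|\Gamma\|_{L^2(\nu)} .$$

*Proof of Theorem 1(a).* Fix $\Lambda>\Lambda^\star(\alpha,\rho)$ and levels $\lambda_1<\dots<\lambda_J\le\Lambda$ that admit no policy. It suffices to show that $\tau(\lambda_J)=\infty$ w.h.p. Lemmas 3 and 2 then bound the error below by $1/\Lambda-o_P(1)$.

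Suppose instead that $\mathbb P\{\tau(\lambda_J)\le T\}\ge\delta>0$ along a subsequence. Put $\tau_j=\tau(\lambda_j)\wedge T$. We will extract a policy from the protocol.

*1) Reference models.* Starting from the trivial $\sigma$-field, construct $\mathcal F_j$ from $\mathcal F_{j-1}$ by first adding $(\tau_j,\Pi_{\tau_j})$. Then, as long as the conditional covariance of $\theta$ has an eigenvalue $v>K$ with unit eigenvector $e$, add the integer $\lfloor\langle e,\theta\rangle\rfloor$.

Each integer lowers the expected trace of the covariance by at least $v-1$. Its conditional variance is at most $(\sqrt v+1)^2$, so its conditional entropy is at most $\ln v$ for large $K$. The total expected decrease of the trace is at most $D$. Hence the procedure ends almost surely, and the integers can be encoded with expected length $O(1+D\ln K/K)=o(D)$.

The $\sigma$-fields $\mathcal F_j$ are increasing and admissible, and $\operatorname{Cov}(\theta\mid\mathcal F_j)\preceq KI$. Define
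$$w_j=\mathbb E[\theta\mid\mathcal F_j],\qquad q_j=|w_j|^2/D,\qquad \omega_{m,j}=A_mw_j/\sqrt D .$$
For $i\le j$, we have $\mathbb E\langle\theta-w_j,w_i\rangle^2\le KD$. Together with Lemmas 2 and 3, this gives
$$\frac{\langle\theta,w_i\rangle}D=q_i+o_P(1),\qquad\frac{\langle w_j,w_i\rangle}D=q_i+o_P(1),\qquad q_j\le1-\frac1{\lambda_j}+o_P(1).\tag{4}$$

For $i>j$, we have $\operatorname{Cov}(w_i\mid\mathcal F_j)\preceq\operatorname{Cov}(\theta\mid\mathcal F_j)$. Also, $\mathbb E[|\theta|^2\mid\mathcal F_j]\le2D$ w.h.p. Therefore, w.h.p., the law given $\mathcal F_j$ of
$$V_j=(w_{j+1}-w_j,\ \dots,\ w_J-w_j,\ \theta-w_j)$$
satisfies the hypotheses of Lemma 5.

*2) Allocation matrices.* Choose $\eta\to0$ so that $\delta_D/\eta\to0$ and $\eta b\to\infty$. By Lemma 1, $L_m^{\tau_i}(0)\ge e^{-2b}$ w.h.p. On that event, let $E_{m,i}$ be spanned by the eigenvectors of $\nu_{m,0}^{\tau_i}[A^{\mathsf T}A]$ with eigenvalue above $\eta b$. Otherwise put $E_{m,i}=\{0\}$.

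By (3), the dimension $k$ of this space satisfies $k\eta b\le(\sqrt{nk}+c\sqrt b)^2$. Thus $k=O(1/\eta)=o(b)$. Let $P_{m,j}$ be the orthogonal projection onto $E_{m,1}+\dots+E_{m,j}$, and set
$$S_{m,j}=\frac M{D^2}A_mP_{m,j}A_m^{\mathsf T}.$$
These matrices increase with $j$. They are bounded in every $L^k$ by (3) and Lemma 1(i). We claim that
$$\operatorname{tr}S_{m,J}\le\frac{2M}{D^2}C_mT_m+o_P(1).\tag{5}$$

To see this, condition on $(\theta,\mathcal F_J)$. The probability that $|A_mP_{m,J}|^2>2C_mT_m+\varepsilon b$ while $\ln(f_m/L_m)\le C_mT_m+\varepsilon b/4$ is at most
$$e^{C_mT_m+\varepsilon b/4}\ \mathbb P\big\{\chi^2_{o(b)}>2C_mT_m+\varepsilon b\big\}\to0 .$$
Lemma 1(iii) now gives (5). By the moment bound, the positive excess in (5) also tends to zero in mean.

*3) The Fisher information is carried by these matrices.* Work at time $\tau_j$. Put $r(y,u)=\ell(y\mid u)/\ell(y\mid0)$, so that $\nu_{m,\theta}=r\,\nu_{m,0}/Z_m$.

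Let $\chi_R:\mathbb R^n\to[0,1]$ be smooth, compactly supported, and equal to one on the ball of radius $R$. Write $\chi=\chi_R(y)\chi_R(u)$ and
$$\kappa_q(y,\omega)=\frac{\mathbb E[\chi_R(u)\,r(y,u)\,\psi(y,u)]}{\mathbb E[\chi_R(u)\,r(y,u)]},\qquad u\sim N(\omega,(1-q)I_n).$$
This function is continuous for $q<1$ and bounded for bounded $y$. Let $\kappa=\kappa_{q_j}(y,Aw_j/\sqrt D)$, with $\kappa=0$ on the negligible event $q_j\ge1$. For fixed $R$, we claim that
$$\nu_{m,\theta}[A^{\mathsf T}\chi\psi]=\nu_{m,\theta}[P_{m,j}A^{\mathsf T}\chi\kappa]+o_P(\sqrt b).\tag{6}$$

Since $r\chi\psi$ is bounded, the Cauchy–Schwarz inequality shows that w.h.p. the component of the left side orthogonal to the range of $P_{m,j}$ has norm at most $c\sqrt{\eta b}/Z_m$.

The remaining difference is $\nu_{m,0}[P_{m,j}A^{\mathsf T}G]/Z_m$, where $G=r\chi(\psi-\kappa)$. For fixed $X$, the function $G$ is bounded and Lipschitz in $\zeta=u-Aw_j/\sqrt D$, uniformly in $X$. By the choice of $\kappa$, it has mean zero when $\zeta\sim N(0,(1-q_j)I_n)$.

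Apply Lemma 5, given $\mathcal F_j$, to $\langle Ae,G\rangle$ for each $e$ in an orthonormal basis of the range of $P_{m,j}$. This replaces $G$ by its average over $\zeta=A'(\theta-w_j)/\sqrt D$, with total error $O_P(\sqrt b\,\delta_D/\eta)$. By (4), that average is $o_P(1)$ uniformly in $X$, so by (3) it contributes $o_P(\sqrt b)$. Lemma 1(ii) completes the proof of (6).

By Lemma 1(i), the error in (6) is also $o(\sqrt b)$ in $L^2$. Minkowski's and Jensen's inequalities then yield
$$\sqrt{H_{\tau_j}}\le\Big(\frac1M\sum_m\big(\chi^2\kappa^{\mathsf T}S_{m,j}\kappa\big)(X_m)\Big)^{1/2}+Y_{j,R}+o_P(1),\tag{7}$$
where $Y_{j,R}^2=D^{-2}\sum_m|\nu_{m,\theta}[A^{\mathsf T}(1-\chi)\psi]|^2$. In the first term, we used Chebyshev's inequality and conditional independence to replace conditional means by realized values. Lemma 1(i) gives $\mathbb EY_{j,R}^2\le\varepsilon_R$, where $\varepsilon_R\to0$ as $R\to\infty$, uniformly in $D$.

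*4) The matrices do not anticipate.* Let $\mu_D$ be the empirical law over $m$ of $(C_m,y_m,u_m,(\omega_{m,i})_i,(S_{m,i})_i)$. For fixed $j$, call $(C,y,\omega_1,\dots,\omega_j,S_j)$ the past and $(\omega_{j+1},\dots,\omega_J,u)$ the future. A bar denotes averaging over the future, with its columns set to $\omega_j$ plus the columns of $A'V_j/\sqrt D$.

Let $\varphi$ be a compactly supported Lipschitz function of the past and future. Lemma 4, given $(\theta,\mathcal F_j)$, shows that
$$\mu_D[\varphi]=\frac1M\sum_m\nu_{m,\theta}[\varphi]+o_P(1),$$
where the $w_i$ are held at their realized values inside the integrals. Each summand is bounded and equals $\nu_{m,0}[\varphi r]/Z_m$. Lemma 5 gives $\nu_{m,0}[\varphi r]=\nu_{m,0}[\overline{\varphi r}]+o_P(1)$. Hence
$$|\mu_D[\varphi]|\le\sup|\overline{\varphi r}|\cdot\frac1M\sum_m\frac1{Z_m}+o_P(1).\tag{8}$$

*5) Passing to the limit.* Choose $R_1<R_2<\cdots$ tending to infinity with $J\sum_i\sqrt{\varepsilon_{R_i}}<\delta/4$. By Markov's inequality, outside an event of probability $\delta/2$, we have $Y_{j,R_i}^2\le\sqrt{\varepsilon_{R_i}}$ for all $i,j$, and $M^{-1}\sum_m1/Z_m\le4J/\delta$ at every level.

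A diagonal argument now selects one outcome for each large $D$ in the subsequence. For these outcomes, the bounds just stated hold, $\tau(\lambda_J)\le T$, and the errors in Lemma 3, (4), (5), (7) and (8) tend to zero. We require this for all $R_i$ and a countable dense family of test functions. We also require Lemma 4, given $\theta$, for those test functions that do not involve the $S_j$.

By Lemma 4 and (5), the selected laws $\mu_D$ are tight. Pass to a subsequence on which the $q_j$ converge and $\mu_D\to\mu$, and keep the notation $q_j$ for the limits.

By (4) and Lemma 4, the variables $(C,y,u,\omega_1,\dots,\omega_J)$ have under $\mu$ the law of Section IV-A, with $\omega_j=B_{q_j}$ and $q_j\le1-1/\lambda_j$. The $S_j$ increase. They satisfy (1) by (5), because $T_m\le b$ and $\sum_mT_m\le T$.

Put $\bar\psi_j=\mathbb E[\psi\mid y,\omega_j]$. As $R\to\infty$, we have $\chi\kappa\to\bar\psi_j$ almost surely. The convergence also holds in $L^2$, since
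$$\mathbb E[\chi^2|\kappa|^2\mid y,\omega_j]\le\frac{|\mathbb E[\chi_R(u)\psi\mid y,\omega_j]|^2}{\mathbb E[\chi_R(u)\mid y,\omega_j]}\le\mathbb E[|\psi|^2\mid y,\omega_j]$$
and the middle term tends to $|\bar\psi_j|^2$. By (5), the averages in (7) converge to their values under $\mu$. Lemma 3 and (7) therefore give
$$\mu[\bar\psi_j^{\mathsf T}S_j\bar\psi_j]\ge\lambda_j-\lambda_0.\tag{9}$$

In the limit, (8) extends to all continuous compactly supported $\varphi$, with the bar averaging over Brownian increments. Thus $\mu[\varphi]=0$ whenever $\overline{\varphi r}=0$. Take
$$\varphi=\varphi_0\big(\varphi_1\,\overline{\varphi_2r}-\varphi_2\,\overline{\varphi_1r}\big),$$
where $\varphi_0$ depends on the past and $\varphi_1,\varphi_2$ on the future. It follows that the law of the future given the past is proportional to $r$ times the Brownian transition law. This law does not involve $S_j$.

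Consequently, $\bar S_j=\mathbb E_\mu[S_j\mid C,y,u,\omega_1,\dots,\omega_J]$ depends only on $(C,y,\omega_1,\dots,\omega_j)$. With $\omega_i=B_{q_i}$, it is $\mathcal G_{\lambda_j}$-measurable. The $\bar S_j$ increase and satisfy (1) and (9).

Finally, $\bar\psi_j$ is the conditional mean of $\psi_{\lambda_j}$ given $(C,y,\omega_1,\dots,\omega_j)$. Jensen's inequality turns (9) into (2). We have constructed a policy, which is a contradiction. □

### C. An Optimal Protocol

*Proof of Theorem 1(b).* *1) Preparing the policy.* Let $\Lambda>\lambda_0$ be feasible for $(\alpha',\rho')$, and choose $0<\eta<\min(\alpha-\alpha',\rho-\rho')/n$. Take levels $\lambda_0<\dots<\lambda_J=\Lambda$ with gaps below $\eta nF(\lambda_0)\mathbb EC$. In this proof, write $\omega_j=B_{1-1/\lambda_j}$ and $\psi_j=\psi_{\lambda_j}$.

Take a policy, put $S_0=0$, and add $\eta CI_n$ to every $S_j$. Both budgets in (1) then hold with slack for $(\alpha,\rho)$, and
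$$\lambda_0+\mathbb E[\psi_j^{\mathsf T}S_j\psi_j]>\lambda_{j+1},\qquad0\le j<J .$$

Replace $S_j$ by its conditional mean given $(C,y,u,\omega_0,\dots,\omega_J)$. This preserves all constraints. By the Markov property, the result depends only on $(C,y,\omega_0,\dots,\omega_j)$. Approximating the increments in $L^1$, we may assume that
$$S_j=\sum_{i\le j}\sum_k\sigma_{ik}\,x_kx_k^{\mathsf T}.$$
Here the $x_k$ are finitely many fixed unit vectors, and $\sigma_{ik}\ge0$ is a bounded Lipschitz function of $(C,y,\omega_0,\dots,\omega_i)$. Truncating the $\sigma_{ik}$ successively keeps their sum at most $\rho''C$ for some $\rho''<\rho$.

Finally, approximate $\psi_j$ in $L^2$ by a bounded Lipschitz function $\kappa_j(y,\omega_j)$. For close enough approximations, $\mathbb E[\operatorname{tr}S_J/C]<\alpha$, and $\beta_j=\mathbb E[\psi_j^{\mathsf T}S_j\kappa_j]$ satisfies
$$\lambda_0+\frac{\beta_j^2}{\mathbb E[\kappa_j^{\mathsf T}S_j\kappa_j]}>\lambda_{j+1}.\tag{10}$$

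*2) The rounds.* Start from $w_0=\sqrt s\,\theta_0/\lambda_0$. Client $m$ evaluates the policy at $C_m$, $y_m$ and $\omega_i=A_mw_i/\sqrt D$. Round $j=0,\dots,J-1$ has four phases.

1. **Request.** The client sends the numbers $\sigma_{jk}$. For each, the PS grants $\lfloor\sigma_{jk}D^2/(2MC_m)\rfloor$ slots. It uses the received values, clipped so that their running sum is at most $\rho''C_m$.
2. **Description.** Let $d_{mk}=A_m^{\mathsf T}x_k/|A_m^{\mathsf T}x_k|$. From a fresh shared list of standard Gaussian vectors, the client selects the one with the largest inner product with $d_{mk}$. It sends the index with a channel code in the granted slots. Let $z_{mjk}$ be the decoded vector.
3. **Reweighting.** For all $i\le j$ and all $k$, the client sends $\sqrt{\sigma_{ik}}\langle x_k,\kappa_j\rangle$. Let $\xi^j_{mik}$ be the received value.
4. **Aggregation.** With fresh shared noise of a level $\epsilon_j>0$ chosen below, the PS forms
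$$Q^j=M^{-1/2}\sum_{m,\,i\le j,\,k}\xi^j_{mik}z_{mik}+N(0,\epsilon_j^2I_D).$$

Each scalar lies in a fixed bounded interval and is sent in $\lfloor\sqrt b\rfloor$ slots, with precision $o(1)$ and error probability $o(1)$. The cap $b$ is therefore respected for large $D$. The PS aborts if the total would exceed $T$.

By the channel coding theorem, the list can have $\exp(\sigma_{jk}D^2/(2M)-o(b))$ entries, with error probability $o(1)$. The asymptotics of Gaussian maxima then give
$$\langle z_{mjk},d_{mk}\rangle=\sqrt{\sigma_{jk}D^2/M}+o(\sqrt b)\quad\text{in }L^2 .\tag{11}$$
Decoding errors do not affect (11), because the largest absolute inner product in the list is $O(\sqrt b)$ in $L^4$.

The decoded index does not depend on the components of the list orthogonal to $d_{mk}$. Hence the orthogonal part $z^\perp_{mjk}$ is a fresh $N(0,I-d_{mk}d_{mk}^{\mathsf T})$ vector.

*3) The signal.* We argue by induction. Suppose that the Gram matrix of $(\theta,w_0,\dots,w_j)/\sqrt D$ converges in probability to the covariance of one coordinate of $(u,\omega_0,\dots,\omega_j)$. This holds for $j=0$. By Lemma 4, the requests through round $j$ then fit within $T$ slots w.h.p.

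Let $\zeta^j$ be the part of $Q^j$ formed by the vectors $z^\perp_{mik}$ and the added noise. The matrix $M^{-1}\sum_mA_m^{\mathsf T}A_m$ has operator norm $O_P(1)$, and $|A_m^{\mathsf T}x_k|/\sqrt D\to1$ in probability, simultaneously for all $m$. So (11) gives
$$Q^j=\frac{\sqrt D}M\sum_mA_m^{\mathsf T}(S_j\kappa_j)_m+\zeta^j+o_P(\sqrt D).$$

By Lemma 4, the average may be replaced by its mean with $\theta,w_0,\dots,w_j$ held fixed. That mean lies in the span of the asymptotically orthogonal vectors $w_0,w_1-w_0,\dots,\theta-w_j$, where $w_0$ is omitted if $s=0$. After multiplication by $\sqrt D$, its coefficients converge to constants.

Gaussian integration by parts identifies the coefficient of $\theta-w_j$ as
$$\lambda_j\,\mathbb E\langle u-\omega_j,S_j\kappa_j\rangle=\mathbb E\langle\psi,S_j\kappa_j\rangle=\beta_j .$$
By subtracting a known combination of $w_0,\dots,w_j$ and rescaling, the PS obtains
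$$O^j=\theta+\zeta^j/\beta_j+o_P(\sqrt D).\tag{12}$$

*4) The noise.* Condition on all sources of randomness except the vectors $z^\perp_{mik}$ and the added noise. Each $\zeta^j$ is then a linear measurement of one Gaussian vector, chosen as a function of the earlier measurements. Its standardized innovations are therefore independent $N(0,I_D)$ vectors, independent of $(\theta,\theta_0)$.

The vector $(\zeta^0,\dots,\zeta^j)$ is obtained from these innovations by the block Cholesky factor of the matrix with blocks
$$\Big(\frac1M\sum_{m,i,k}\xi^l_{mik}\xi^{l'}_{mik}+\epsilon_l^2\mathbf 1_{l=l'}\Big)I_D-\frac1M\sum_{m,i,k}\xi^l_{mik}\xi^{l'}_{mik}\,d_{mk}d_{mk}^{\mathsf T},$$
where $i\le\min(l,l')$. The last sum has operator norm $O_P(1/D)$. By Lemma 4, the scalar coefficients converge to a constant matrix, which is positive definite because every $\epsilon_l>0$.

The block Cholesky factor is continuous in operator norm at such a matrix. Hence the normalized Gram matrix of $(\theta,\theta_0,O^0,\dots,O^j)$ converges to the covariance of a scalar Gaussian model. In that model, the noise terms in (12) are independent of $(\theta,\theta_0)$.

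Consider the posterior precision of $\theta$ in the scalar model. By (10), it exceeds $\lambda_{j+1}$ for small $\epsilon_j$. It is continuous in $\epsilon_j$ and tends to $\lambda_j$ as $\epsilon_j\to\infty$. Choose $\epsilon_j$ so that it equals $\lambda_{j+1}$, and let $w_{j+1}$ combine $\theta_0,O^0,\dots,O^j$ with the coefficients of the scalar posterior mean.

These posterior means form a martingale with variances $1-1/\lambda_i$, which closes the induction. The error of $w_J$ tends to $1/\Lambda$ in probability. Taking $\Lambda$ close to $\Lambda^\star(\alpha',\rho')$ completes the proof. □

**Remark 2.** *The number of rounds does not depend on $D$. The list search takes time exponential in $b$, and we make no claim of computational efficiency.*

## V. Bit Allocation

We now evaluate the allocation problem, assuming throughout that $F(\lambda_0)>0$. For equal shares, put $a=\rho\,\mathbb EC$. The total capacity is then $(a+o(1))D^2/2$ nats.

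**Corollary 1** (one sample per client)**.** *If $n=1$ and $\alpha=\rho$, then*
$$\Lambda^\star=\inf\{\lambda>\lambda_0:\ \lambda>\lambda_0+aF(\lambda)\}.$$

*Proof.* The choice $S_j=\rho C$ satisfies (1) and maximizes the left side of (2) at every level. □

The recursion $\lambda\mapsto\lambda_0+aF(\lambda)$ is the state evolution of Bayes AMP with $aD$ uncompressed samples [16], [17]. In this sense, every $D/2$ nats of capacity buy one sample.

For linear regression with noise variance $\sigma^2$ and $s=0$, we have $F(\lambda)=1/(\sigma^2+1/\lambda)$. The optimal error $v$ is the positive root of
$$(1-v)(v+\sigma^2)=av .$$
If $\sigma\to0$ after $D\to\infty$, then $v\to\max(1-a,0)$. The error falls linearly with the budget and reaches zero at $D^2/(2\ln2)\approx0.72D^2$ bits of capacity.

**Corollary 2** (equal shares)**.** *Let $\alpha=\rho$, and let $n$ be arbitrary. The infimum $a^\star$ of the values $a$ for which a given $\Lambda>\lambda_0$ is feasible satisfies*
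$$\sup_{\lambda_0<\lambda\le\Lambda}\frac{\lambda-\lambda_0}{nF(\lambda)}\ \le\ a^\star\ \le\ \int_{\lambda_0}^\Lambda\frac{d\lambda}{nF(\lambda)} .$$

*Proof.* The lower bound follows from $S_j\preceq\rho CI_n$. For the upper bound, take
$$S_j=\frac C{\mathbb EC}\int_{\lambda_0}^{\lambda_j}\frac{\psi_\lambda\psi_\lambda^{\mathsf T}}{|\psi_\lambda|^2}\,\frac{d\lambda}{nF(\lambda)},$$
with $0/0=0$. Since $\psi_\lambda$ is a martingale independent of $C$, Jensen's inequality gives (2). □

This policy describes only $A_m^{\mathsf T}\psi_\lambda$, the current gradient of the smoothed local log-likelihood. With equal shares, the ratio of the two bounds therefore limits what any other local objective can save. The ratio tends to one as $\Lambda\to\infty$, because $F$ has a finite positive limit.

**Corollary 3** (large budgets)**.** *For every $n$ and $0<\alpha\le\rho$,*
$$\lim_{t\to\infty}\frac{\Lambda^\star(t\alpha,t\rho)}t=\max\big\{\mathbb E[x\,C|\psi|^2]:\ 0\le x\le\rho,\ \mathbb Ex\le\alpha\big\}.$$
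*The maximum is over random variables $x$. It is attained by $x=\rho$ on the top $\alpha/\rho$ fraction of the values of $C|\psi|^2$ and $x=0$ elsewhere, with ties split.*

*Proof.* For any policy, the left side of (2) is at most $\mathbb E[\operatorname{tr}S_J\,|\psi|^2]$. Taking $x=\operatorname{tr}S_J/(tC)$ gives the upper bound. The form of the maximizer follows by rearrangement.

For the lower bound, take a maximizer $x$ that is a function of $(C,\psi)$. Fix a large $\lambda'$ and a small $\eta>0$, and put $x'=\mathbb E[x\mid\mathcal G_{\lambda'}]$. The matrices
$$S_j=t\eta CI_n+t\Big(1-\frac{n\eta}\alpha\Big)x'C\,\frac{\psi_{\lambda'}\psi_{\lambda'}^{\mathsf T}}{|\psi_{\lambda'}|^2}\,\mathbf 1_{\lambda_j\ge\lambda'}$$
satisfy (1) for $(t\alpha,t\rho)$. For large $t$, the first term gives (2) at all levels below $\lambda'$. The second gives (2) at the remaining levels up to $t(1-n\eta/\alpha)\mathbb E[x'C|\psi_{\lambda'}|^2]$. Let $\lambda'\to\infty$, using martingale convergence, and then let $\eta\to0$. □

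The local gradient has norm $|A_m^{\mathsf T}\psi|/\sqrt D\approx|\psi|$. Thus, to first order, the slots should go to the clients with the largest product of capacity and squared gradient norm. Equal shares of the same $T$ slots give only $\alpha\,\mathbb EC\,\mathbb E|\psi|^2$. For Gaussian label noise, $|\psi|$ is unbounded, so the gain over equal shares grows without bound as $\rho/\alpha\to\infty$.

## VI. Conclusion

We characterized the best rate–accuracy trade-off for Gaussian generalized linear models, when each client holds a fixed number of samples and sends $o(D)$ bits over a BSC. Under the stated conditions, the joint design of training, coding and scheduling reduces to one dimension-free allocation problem. The analysis does not cover clients that send order $D$ bits, local datasets that grow with $D$, non-Gaussian features or priors, or a limited downlink.

## Appendix A: Proofs of Lemmas 1 and 2

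### A. Proof of Lemma 1

In a slot of client $m$, the ratio $L_m^t(\theta)/L_m^{t-1}(\theta)$ is the conditional probability of the received bit given $(\theta,\Pi_{t-1})$. Hence $2^{-T_m}/L_m(\theta)$ is a nonnegative supermartingale that starts at one. Its maximum exceeds $e^x$ with probability at most $e^{-x}$, which proves the first part of (i).

By (3) and the Cauchy–Schwarz inequality,
$$|\nu_{m,\theta}[A^{\mathsf T}h]|\le c\sqrt{1-\ln L_m(\theta)}\ \|h\|_{L^2(\nu_{m,\theta})} .$$
The Cauchy–Schwarz and Jensen inequalities then give the second part.

For (ii), note that $1/Z_m=\nu_{m,\theta}[1/r]$, where $r=\ell(y\mid u)/\ell(y\mid0)$. This has mean one. If $Z_m>x$, then $\nu_{m,\theta}\{r>x/2\}\ge1/2$. Therefore $\mathbb P\{Z_m>x\}\le2\mathbb P\{r>x/2\}$, which tends to zero as $x\to\infty$, uniformly in $D$.

For (iii), $\ln(2^{T_m}f_m(X_m))$ is a partial sum of at most $b$ independent variables determined by the channel noise. Each has mean $C_m$ and bounded variance. By Kolmogorov's inequality, the sum is $C_mT_m+O_P(\sqrt b)$. Adding the supermartingale bound proves (iii).

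### B. Proof of Lemma 2

On the shell $\mathcal Q=\{\theta:\big||\theta|^2-D\big|\le D^{3/4}\}$, we have $\gamma\le(2\pi e)^{-D/2}e^{o(D)}$. A ball of radius $\sqrt{vD}$ has volume at most $(2\pi ev)^{D/2}$. For a fixed time $t$ and a fixed string, it follows that
$$\mathbb P\big\{\theta\in\mathcal Q,\ |\theta-w|^2\le vD,\ i_t\le\tfrac D2\ln\lambda+\varepsilon D\big\}\le(\lambda v)^{D/2}e^{\varepsilon D+o(D)} .$$
Sum over $t\le T$ and over strings of at most $\varepsilon D$ bits. If $v<1/\lambda$ and $\varepsilon$ is small, the sum tends to zero. Since $\theta\in\mathcal Q$ w.h.p., the lemma follows.

## Appendix B: Proof of Lemma 3

Put $k=\frac D2\ln\lambda$. Since $i_0=\frac D2\ln\lambda_0+O_P(\sqrt D)$, we have $i_0<k$ w.h.p.

The increment $i_t-i_{t-1}$ is at most the negative log-probability of the received bit given $\Pi_{t-1}$. As $T=O(D^2)$, all increments are at most $3\ln D$ w.h.p. At the first time that $i_t>k+D^{4/5}$, we have $h_t=1-o(1)$. Hence $i_{\tau\wedge T}\le k+D^{4/5}+3\ln D$ w.h.p., which is the first claim.

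For the second claim, let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one below $\lambda-\lambda_0-\varepsilon$, and zero above $\lambda-\lambda_0-\varepsilon/2$. Let $\mathcal E$ be the event that $\tau\le T$ and an additional coin with success probability $\phi(H_\tau)^2$ succeeds. It suffices to show that $\delta=\mathbb P(\mathcal E)$ tends to zero.

Given $\theta$ and the transcript, the probability of $\mathcal E\cap\{\tau=t\}$ is
$$W_t(\theta)=\phi(H_t)^2\,h_t\prod_{t'<t}(1-h_{t'}).$$
Given $\mathcal E$, $\tau$ and $\Pi_\tau$, the density $f$ of $\theta$ is $\gamma e^{i_\tau}W_\tau$ divided by a number that is at most one. We bound $\mathcal I=\mathbb E[|\nabla\ln f|^2;\mathcal E]$ from both sides.

*1) Lower bound.* Since $\sum_tW_t\le1$, we have $\mathbb E[\ln W_\tau;\mathcal E]\ge-\ln(T+2)$. Also,
$$\mathbb P\{\tau\le T,\ i_\tau<k-x\}\le(T+1)e^{-x/D^{3/4}},$$
so $\mathbb E[i_\tau;\mathcal E]\ge\delta k-o(D)$. As $\mathbb E\big||\theta|^2-D\big|=O(\sqrt D)$, we obtain
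$$\mathbb E[\ln f;\mathcal E]\ge\frac{\delta D}2\ln\frac\lambda{2\pi e}-o(D).$$

The Euclidean form of the logarithmic Sobolev inequality [23] states that every density with finite Fisher information satisfies
$$\int f\ln f\le\frac1{2\lambda}\int|\nabla\ln f|^2f+\frac D2\ln\frac\lambda{2\pi e^2}.$$
Combining the two displays gives
$$\mathcal I\ge\delta\lambda D-o(D).\tag{13}$$

*2) The stopping rule adds little Fisher information.* The vector $\nabla i_t$ is the conditional mean, given $(\theta,\Pi_t)$, of the score of $(\theta_0,X_1,\dots,X_M)$. Doob's inequality gives $\mathbb E\max_t|\nabla i_t|^2=O(D+M)=O(D^2)$.

The factors $h_t$ and $1-h_{t'}$ contribute
$$D^{-3/4}\sum_{t\le\tau\wedge T}(\mathbf 1_{\tau=t}-h_t)\nabla i_t$$
to $\nabla\ln W_\tau$. Given $(\theta,\Pi_T)$, this is a sum of martingale differences. Its second moment is at most $D^{-3/2}\mathbb E\max_t|\nabla i_t|^2=o(D)$.

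The factor $\phi^2$ contributes at most $c\,\mathbb E|\nabla H_{\tau\wedge T}|^2$ to the second moment, and
$$|\nabla H|\le\frac2D\sum_m|\nabla^2\ln L_m|\,|g_m| .$$
The matrix $\nabla^2L_m/L_m$ is the conditional mean of $A_m^{\mathsf T}(\nabla_u^2\ell/\ell)A_m/D$. Hence $\nabla^2\ln L_m$ is bounded in $L^4$. Lemma 1(i) gives $\|g_m\|_4=O(\sqrt{b/D})$, so
$$\|\nabla H\|_2=O\Big(\frac MD\sqrt{\frac bD}\Big)=O\big(\sqrt{D/b}\big).$$
Altogether, $\mathbb E[|\nabla\ln W_\tau|^2;\mathcal E]=o(D)$. In particular, $\mathcal I$ is finite.

*3) Upper bound.* Write $\nabla\ln f=\nabla\ln(\gamma e^{i_\tau})+\nabla\ln W_\tau$ in one of the two factors of $|\nabla\ln f|^2$. Integrating the first term by parts and applying the Cauchy–Schwarz inequality to the second gives
$$\mathcal I\le\mathbb E\big[-\Delta\ln(\gamma e^{i_\tau});\mathcal E\big]+\sqrt{\mathcal I}\cdot o(\sqrt D).$$
Here
$$-\Delta\ln(\gamma e^{i_\tau})=D(\lambda_0+H_\tau)-\sum_m\frac{\Delta L_m}{L_m}.$$

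The last sum is a conditional mean of $\sum_m\operatorname{tr}\big(A_m^{\mathsf T}(\nabla_u^2\ell/\ell)A_m\big)/D$. Given $\theta$, these terms are independent and centered, and their unconditional second moments are bounded. The sum is therefore $O(\sqrt M)=o(D)$ in $L^2$.

On $\mathcal E$, we have $\lambda_0+H_\tau\le\lambda-\varepsilon/2$. Thus $\mathcal I\le\delta(\lambda-\varepsilon/2)D+o(D)$. Comparison with (13) gives $\delta\to0$.

## Appendix C: Proofs of Lemmas 4 and 5

### A. Proof of Lemma 4

For fixed $\eta>0$, take an $\eta$-net for the vectors $w_j/\sqrt D$. In the vector case, also take an $\eta$-net of unit test vectors $e$. The product of these nets has $e^{O(D)}$ points.

At each point, the summands $h_m$ or $\langle A_me,h_m\rangle$ are conditionally independent and uniformly sub-Gaussian. A deviation of size $\eta$ has probability at most $2e^{-c\eta^2M}$. Since $M/D\to\infty$, there is w.h.p. no such deviation on the net.

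Moving to the nearest net point changes the average by at most $c\eta(1+\|M^{-1}\sum_mA_m^{\mathsf T}A_m\|_{\rm op})$. It changes the conditional mean by at most the conditional mean of this bound. The operator norm has bounded expectation, so letting $\eta\to0$ proves the lemma.

### B. Proof of Lemma 5

Let $\varsigma(V)$ be the sign of the expression inside the absolute value. For a 1-Lipschitz function $g$ with $|g|\le1$, define
$$\Phi_g(A)=\mathbb E_V\Big[\varsigma(V)\Big(g\big(AV/\sqrt D\big)-\mathbb E_{A'}g\big(A'V/\sqrt D\big)\Big)\Big],\qquad\Phi=\sup_g|\Phi_g| .$$
The left side of the lemma is at most $\nu[\Gamma\Phi]\le\|\Gamma\|_{L^2(\nu)}\|\Phi\|_{L^2(\nu)}$.

Each $\Phi_g$ is $\sqrt{kK/D}$-Lipschitz, and so is $\Phi$. For Gaussian $A$, the function $\Phi_g$ has mean zero. By the Gaussian Poincaré inequality, its variance is at most $kK/D\to0$.

Since $\mathbb E|A'V|^2/D\le2nk$, for each $\eta>0$ some fixed ball contains $A'V/\sqrt D$ with probability at least $1-\eta$. On that ball, the functions $g$ have a finite $\eta$-net in the supremum norm. Hence $\mathbb E\Phi(A')\le6\eta+o(1)$. As $\eta$ is arbitrary, $\mathbb E\Phi(A')\to0$, uniformly over the law of $V$ and the choice of $\varsigma$.

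Finally, (3) gives $\|\Phi\|_{L^2(\nu)}\le\mathbb E\Phi(A')+c\sqrt{Kb/D}$, which tends to zero.
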